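\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{axiom}{Axiom}

\title{One Criterion or Many:\\ The Price of Commensuration in Peer Review}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsubsection*{Abstract}
Commensuration bias in peer review can be addressed by learning one monotonic mapping from criteria scores to recommendations and re-rating every review with it. Barcel\'o, Duarte, Rojas and Steifer showed that the standard way of doing so is manipulable and discontinuous. They left open whether the fault lies with that method or with the task of combining several criteria. We answer this question for all methods that leave a review unchanged when no other review contradicts it. With $n$ reviewers and one criterion, the fault lies with the method: there is another one under which no reviewer moves any paper by more than $O(1/n)$. With two continuous criteria, it lies with the task: every method lets some reviewer move some paper by almost half of the rating range, through an arbitrarily small misreport about other papers. The constant one half is optimal. Both results are instances of a general law. If there are $m$ papers and at most $w$ score vectors can be pairwise incomparable, then the least possible manipulability is $\min\{m,n,\sqrt w\}/n$, up to a factor $O(\log n)$. One criterion and several criteria remain separated, with optimal rates $1/n$ and $1/\sqrt n$, even if reviews need only be preserved when the data show no bias at all.

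\section{Introduction}

\paragraph{\underline{Context}.}
Two reviewers may agree on the novelty and the soundness of a paper and still recommend different decisions, because they weigh these criteria differently. Lee \cite{Lee} calls this \emph{commensuration bias}. The remedy of Noothigattu, Shah and Procaccia \cite{NSP} is to fit a single monotonic mapping from score vectors to recommendations, by minimizing an $L(p,q)$ loss over all reviews. The fitted values then replace the original recommendations. Several conferences have used this method \cite{KS}.

Its axiomatic justification assumes that all reviewers give a paper the same score vector. Barcel\'o et al.\ \cite{BDRS} removed that assumption and found that the axioms fail. In particular, a tiny misreport of a score vector can produce a large change in the rating of a paper. They also pointed out a limitation of their evidence. The failures already occur with one criterion, where there is nothing to commensurate, so they may be defects of loss minimization only. This leaves two questions. Does a better method exist? And is there an obstacle that is caused by the presence of several criteria, and that no method avoids?

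\paragraph{\underline{Our results}.}
We allow the common mapping to be learned in any way, subject to one axiom, {\sc Fidelity}: a review that no other review contradicts is not altered. Minimizers of all the $L(p,q)$ losses with finite $p,q$ have this property. Recommendations are rescaled to $[0,1]$, and a paper's rating is the average of its corrected recommendations. As in the discontinuity theorem of \cite{BDRS}, the gain from a misreport is the amount by which it moves a paper's rating towards the reviewer's opinion. The largest possible gain is the \emph{manipulability} of the method.

Our main result, Theorem~\ref{thm:main}, determines the least manipulability for every number $n$ of reviewers, every number $m$ of papers and every set of admissible score vectors. Up to a factor $O(\log n)$ it equals
\[
\frac{\min\{m,\;n,\;\sqrt w\}}{n},
\]
where $w$ is the largest number of pairwise incomparable score vectors. For a fixed number $d$ of criteria with $G$ grades each, $\sqrt w$ is of order $G^{(d-1)/2}$. Each further criterion thus multiplies the unavoidable power of a single reviewer by roughly $\sqrt G$, until the size of the conference caps it.

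For the continuous scores of \cite{BDRS} there is no logarithmic gap. With $m\ge 4n$, the least manipulability is as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
Requirement & One criterion & Two or more\\
\midrule
{\sc Fidelity} & $\Theta(1/n)$ & $\frac12\pm\frac1{2n}$\\[2pt]
{\sc Weak Fidelity} & $\Theta(1/n)$ & $\Theta(1/\sqrt n)$\\
\bottomrule
\end{tabular}
\end{center}

\noindent
{\sc Weak Fidelity} only forbids altering reviews when a single monotonic mapping already explains all of them. Under {\sc Fidelity}, the gain of about one half can be obtained by an arbitrarily small misreport (Corollary~\ref{cor:jump}). Given enough papers, a constant gain remains if the average is replaced by any other rule satisfying consensus and efficiency (Theorem~\ref{thm:any}).

The hardest part is the upper bound in terms of $\sqrt w$. A reviewer who is the only voice in many incomparable regions of the scale must be given less weight. But weights depend on the reports, so one misreport can set off a cascade of changes in the weights of the others. We define the weights by a fixed-point equation under which such cascades are damped.

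\paragraph{\underline{Related work}.}
The closest works are \cite{NSP,BDRS}. They analyze the $L(p,q)$ family, and \cite{BDRS} also proves a general conflict between consistency and exact strategy-proofness, in which criteria play no role. The linear method sketched there is continuous, but loses consensus and hence {\sc Fidelity}. Kitch and Shah \cite{KS} recently studied the statistical accuracy of the learned mapping. Dekel, Fischer and Procaccia \cite{DFP} study incentives in regression when each agent controls several data points. Bounding the gain from a lie is an established relaxation of strategy-proofness; see, e.g., \cite{BP}.

Our upper bounds are stability statements in the spirit of \cite{BE,DF}, except that one reviewer controls arbitrarily many data points. Ghazi et al.\ \cite{GKKM} found that the width governs private isotonic regression. There it enters linearly, and the quantity studied is the excess risk.

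Several of our tools have precedents. The weights of Section~\ref{sec:width} are modeled on Lewis weights \cite{Lewis}, and we prove their existence by a contraction argument like that of Cohen and Peng \cite{CP}. The square root was suggested by the Kadec--Snobar bound on projection constants \cite{KSn}. Stable down-weighting of influential observations is used in private estimation \cite{BHS}. So is the distance to a well-behaved data set \cite{BBDS}, which we use in Section~\ref{sec:weak}.

\section{Framework}
\label{sec:framework}

We work in the non-hidden scores setting of \cite{BDRS}. There are $n\ge2$ reviewers and $m\geq 1$ papers. The \emph{scale} is a set $X\subseteq\mathbb R^d$ with at least two elements, ordered coordinatewise. Its \emph{width} $w\in\mathbb N\cup\{\infty\}$ is the supremum of the sizes of its antichains. The scale $[0,10]^d$ has width $1$ if $d=1$, and infinite width otherwise.

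Reviewer $i$ gives each paper $a$ a \emph{review} $(x_{ia},y_{ia})\in X\times[0,1]$, consisting of a score vector and a recommendation. Two reviews \emph{conflict} if they can be written as $(x,y)$ and $(x',y')$ with $x\le x'$ and $y>y'$. A finite set of reviews has no conflicts exactly when it lies on the graph of a monotonic mapping $X\to[0,1]$. One such mapping sends $z$ to the largest recommendation given at a score vector $x\le z$, or to $0$ if there is none. In a \emph{data set} $D=(x_{ia},y_{ia})_{i,a}$ each reviewer follows a monotonic mapping of her own, so her reviews do not conflict with one another. Misreports must obey this restriction too.

\paragraph{\underline{Methods}.}
A \emph{method} assigns to each data set, in an arbitrary manner, a monotonic mapping $\hat h:X\to[0,1]$. The corrected recommendations and the \emph{solution} for paper $a$ are
\[
\hat y_{ia}=\hat h(x_{ia}),\qquad s_a=\frac1n\sum_{i=1}^n\hat y_{ia}.
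\]
For example, the $L(2,2)$ method chooses $\hat h$ by least squares. Alternatives to the average are treated in Section~\ref{sec:any}.

\paragraph{\underline{Manipulability}.}
Let $D$ and $D'$ differ only in the reviews of reviewer $i$, and mark quantities computed from $D'$ with a prime. Regarding $D$ as the truth, her \emph{gain} on paper $a$ is
\[
|s_a-y_{ia}|-|s'_a-y_{ia}|.
\]
The \emph{manipulability} of a method is the supremum of the gain over all such $D,D',i,a$. Its \emph{influence} is the supremum of $|s_a-s'_a|$. Manipulability is at most influence. We prove lower bounds for the first and upper bounds for the second, so all our bounds hold for both.

\begin{observation}\label{obs}
If $y_{ia}=y'_{ia}\in\{0,1\}$, then $|s_a-s'_a|$ is at most the manipulability.
\end{observation}

Indeed, the gains from $D$ to $D'$ and from $D'$ to $D$ are then $\pm(s_a-s'_a)$.

\paragraph{\underline{Axioms}.}
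Call a review \emph{uncontested} if it conflicts with no other review in the data set. Every review with weakly higher scores then recommends at least as much, and every review with weakly lower scores recommends at most as much. The data give no reason to correct it in either direction.

\begin{axiom}[{\sc Fidelity}]
If $(x_{ia},y_{ia})$ is uncontested, then $\hat y_{ia}=y_{ia}$.
\end{axiom}

\begin{axiom}[{\sc Weak Fidelity}]
If all reviews are uncontested, then $\hat y_{ia}=y_{ia}$ for all $i$ and $a$.
\end{axiom}

We call the corresponding methods \emph{faithful} and \emph{weakly faithful}. Faithful methods satisfy the two axioms that \cite{BDRS} recovered in this setting. The first, {\sc Consensus with score vectors}, asks that $s_a=y$ when everybody gives paper $a$ the review $(x,y)$. It holds because a review shared by all reviewers is uncontested. The second, {\sc Efficiency with score vectors}, asks that $s_a\ge s_b$ when the reviews of $a$ dominate those of $b$ up to a permutation. It follows from the monotonicity of $\hat h$.

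\begin{proposition}\label{prop:erm}
Suppose that $\hat h$ always minimizes, over all monotonic mappings, a loss that is a strictly increasing function of each residual $|y_{ia}-h(x_{ia})|$. Then the method is faithful. This includes the $L(p,q)$ losses for $p,q\in[1,\infty)$.
\end{proposition}

\begin{proof}
Let $(x,y)$ be uncontested and suppose $\hat h(x)<y$. Replace $\hat h(z)$ by $\max\{\hat h(z),y\}$ for all $z\ge x$. The new mapping is monotonic. A review whose fitted value changes has score vector at least $x$, and hence recommendation at least $y$, so its residual decreases. Since $(x,y)$ is such a review, the loss decreases, a contradiction. The case $\hat h(x)>y$ is symmetric.
\end{proof}

\subsection{The main theorem}

Let $M(n,m,X)$ be the infimum of the manipulability over all faithful methods.

\begin{thm}\label{thm:main}
Let $X$ have width $w$, and put $\kappa=\min\{m,n,\sqrt w\}$. Then
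\[
\frac{\kappa}{12\,n}\ \le\ M(n,m,X)\ \le\ 61\,\lceil\log_2 3n\rceil\,\frac{\kappa}{n}.
\]
Moreover:
\begin{enumerate}[label=(\alph*)]
\item If there is one criterion, then $\frac1{2n}\le M(n,m,X)\le\frac{25}{n}$.
\item If $\sqrt w\ge\min\{m,n\}$, then $M(n,m,X)\le 3\kappa/n$.
\item If $w\ge n^2$ and $m\ge2n$, then $\left|M(n,m,X)-\frac12\right|\le\frac1{2n}$.
\end{enumerate}
\end{thm}

Case (c) does not need continuous scores. With five criteria and ten grades, a middle level of the coordinate sum is an antichain of $6000$ vectors. So (c) applies to panels of up to $77$ reviewers.

\section{Limits of faithful methods}
\label{sec:lower}

\subsection{Failure of every faithful method}

A gain of order $1/n$ is available on any scale, by plain exaggeration.

\begin{proposition}\label{prop:base}
Every weakly faithful method has manipulability at least $\frac1{2n}$.
\end{proposition}

\begin{proof}
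Choose $u,v\in X$ with $v\not\le u$. Let reviewer $1$ give every paper the review $(v,y)$, and let all other reviews be $(u,0)$. There are no conflicts, so $s_a=y/n$. If her true recommendation is $1/n$ and she reports $1$, she gains $1/n-1/n^2\ge1/(2n)$.
\end{proof}

Incomparable score vectors permit much larger gains. We give each pair of reviewers a dispute in which nobody else takes part. However the method settles these disputes, some reviewer wins half of hers, and her wins can be made to accumulate on one paper.

For $k\ge2$ with $k^2\le w$, fix an antichain consisting of points $o_0,o_1$ and points $z_{ij}$, one for each ordered pair of distinct $i,j\in\{1,\dots,k\}$. This is possible since $k(k-1)+2\le k^2$. Two reviews on this antichain conflict exactly when they have the same score vector and different recommendations.

\begin{thm}\label{thm:lower}
Let $2\le k\le n$, $m\ge2k$ and $w\ge k^2$. Under every faithful method, some reviewer can gain at least $\frac{k-1}{2n}$ on some paper, by misreporting only her recommendations for other papers.
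\end{thm}

\begin{proof}
Name $2k$ of the papers $a_j^+,a_j^-$, for $j\le k$. Define the data set $D^*$ as follows.
\begin{itemize}
\item For distinct $i,j\le k$, reviewer $i$ gives $a_j^+$ the review $(z_{ij},1)$ and gives $a_j^-$ the review $(z_{ji},0)$.
\item For $j\le k$, reviewer $j$ gives $a_j^-$ the review $(o_1,1)$.
\item All remaining reviews are $(o_0,0)$.
\end{itemize}
Thus $z_{ij}$ is used only by reviewer $i$, who recommends $1$, and by reviewer $j$, who recommends $0$. Let $h$ be the mapping learned from $D^*$. {\sc Fidelity} gives $h(o_0)=0$ and $h(o_1)=1$. With sums ranging over $i\le k$, $i\ne j$, we get
\[
s_{a_j^+}(D^*)=\frac1n\sum_i h(z_{ij}),\qquad
s_{a_j^-}(D^*)=\frac1n+\frac1n\sum_i h(z_{ji}).
\]

Obtain $D^j$ from $D^*$ by replacing $y$ with $1-y$ in every review of reviewer $j$ whose score vector is one of the points $z_{ij},z_{ji}$. This is again a data set. In it, all reviews of $a_j^+$ and $a_j^-$ are uncontested, so
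\[
s_{a_j^+}(D^j)=\frac{k-1}n,\qquad s_{a_j^-}(D^j)=\frac1n.
\]
Reviewer $j$ recommends $0$ for $a_j^+$ and $1$ for $a_j^-$. If the truth is $D^j$ and she reports as in $D^*$, her gains on these two papers are
\[
\frac1n\sum_i\bigl(1-h(z_{ij})\bigr)\qquad\text{and}\qquad\frac1n\sum_i h(z_{ji}).
\]
When we add these over $j\le k$, the values of $h$ cancel and the total is $k(k-1)/n$. One of the $2k$ gains is therefore at least $(k-1)/(2n)$.
\end{proof}

The discontinuity discovered in \cite{BDRS} now extends to all faithful methods, with a jump that does not shrink as the panel grows.

\begin{corollary}\label{cor:jump}
Let $X=[0,10]^d$ with $d\ge2$, and let $m\ge2n$. For every faithful method and every $\varepsilon>0$, some reviewer can gain at least $\frac12-\frac1{2n}$ on a paper by moving her score vectors for other papers by at most $\varepsilon$, and changing nothing else. The solution is discontinuous in the score vectors.
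\end{corollary}

\begin{proof}
Take $k=n$, and choose the antichain inside $\{(t,10-t,0,\dots,0):0<t<10\}$. To define $D^j$, keep the recommendations of $D^*$, and shift reviewer $j$'s score vectors $z_{ij},z_{ji}$ slightly along this segment, to unused points. The reviews of $a_j^\pm$ are again uncontested, so the preceding computation is unchanged. The successful reviewer and paper depend only on $h$, and $D^j$ tends to $D^*$ as the shift tends to zero.
\end{proof}

\subsection{Other aggregation steps}
\label{sec:any}

One might hope to escape by replacing the average with a median or a trimmed mean. Call a rule for computing $(s_a)_a\in[0,1]^m$ \emph{admissible} if it satisfies consensus and efficiency with respect to the corrected recommendations. That is, $s_a=y$ whenever $\hat y_{ia}=y$ for all $i$, and $s_a\ge s_b$ whenever some permutation $\pi$ has $\hat y_{ia}\ge\hat y_{\pi(i)b}$ for all $i$. Otherwise the rule may depend on the whole data set in any way.

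\begin{thm}\label{thm:any}
Let $2\le k\le n$, $m\ge nk2^k$ and $w\ge k^2$. If the average in a faithful method is replaced by any admissible rule, the manipulability is at least $\lfloor k/2\rfloor/(4n)$. For $k=n$ this is at least $1/12$.
\end{thm}

\begin{proof}
Put $r=\lfloor k/2\rfloor$. For each $j\le k$, each $r$-element set $T\subseteq\{1,\dots,k\}\setminus\{j\}$ and each $t\in\{0,\dots,n-r\}$, take two papers $a^\pm_{j,T,t}$. This uses at most $nk2^k$ papers. In $D^*$, each $i\in T$ gives $a^+_{j,T,t}$ the review $(z_{ij},1)$ and gives $a^-_{j,T,t}$ the review $(z_{ji},0)$. Some $t$ reviewers outside $T$ give both papers the review $(o_1,1)$. All remaining reviews are $(o_0,0)$.

Let $h$ be learned from $D^*$. For each pair $\{i,j\}$, either $h(z_{ij})\le h(z_{ji})$ or the reverse inequality holds. Hence there are $j$ and an $r$-element set $T$ with $h(z_{ij})\le h(z_{ji})$ for all $i\in T$. Fix them, and write $s_t^\pm$ for the solution of $a^\pm_{j,T,t}$. By efficiency, $s_t^+\le s_t^-$ in $D^*$ for every $t$.

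Define $D^j$ as in Theorem~\ref{thm:lower}. In $D^j$ the reviews of these papers are uncontested. So $a^-_{j,T,t}$ has $t$ corrected recommendations equal to $1$, $a^+_{j,T,t}$ has $t+r$, and the rest are $0$. Let $N=\lceil n/r\rceil$ and $t_l=\min\{lr,n-r\}$ for $0\le l<N$. In $D^j$, admissibility gives
\[
s^-_{t_0}=0,\qquad s^+_{t_l}\ge s^-_{t_{l+1}}\quad(l<N-1),\qquad s^+_{t_{N-1}}=1.
\]
Summing, we find $t$ with $s_t^+-s_t^-\ge1/N\ge r/(2n)$ in $D^j$. One of these two solutions therefore differs by at least $r/(4n)$ between $D^j$ and $D^*$. Since $j\notin T$, reviewer $j$'s recommendation for that paper is the same in both, and Observation~\ref{obs} applies.
\end{proof}

\section{Nearly optimal faithful methods}
\label{sec:upper}

\subsection{Least squares}

When papers are few, the $L(2,2)$ method is already stable.

\begin{proposition}\label{prop:ls}
The $L(2,2)$ method has influence at most $(2m+1)/n$.
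\end{proposition}

\begin{proof}
We use standard facts about least squares isotonic regression on a finite list of points \cite[Chapter~1]{RWD}. The fitted values are unique, they lie between the smallest and the largest label, they have the same sum as the labels, and each is a nondecreasing function of each label. Hence changing one label by $\eta$ changes the fitted vector by $|\eta|$ in the $\ell_1$ norm.

Appending a review that lies on the graph of the current $\hat h$ does not change the fit. Moving its label afterwards shows that appending any review changes the old fitted values by at most $1$ in total. Deleting the $m$ reviews of a reviewer and inserting $m$ new ones thus changes the other fitted values by at most $2m$ in total. Her own term in $ns_a$ changes by at most $1$.
\end{proof}

Least squares does not profit from a narrow scale, however. Take two scores $u<v$. Let reviewer $1$ give paper $a$ the review $(v,1)$, let the others give it $(v,0)$, and let all other reviews be $(u,0)$. Then $s_a=1/n$. By reporting $(v,1)$ for every paper, she raises $s_a$ to $m/(m+n-1)$. To avoid this, we count reviewers instead of reviews.

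\subsection{Counting reviewers}

A \emph{ballot} is a pair $(A,B)$ of disjoint subsets of $X$, with $A$ upward closed and $B$ downward closed. One can think of the score vectors that a reviewer is known to accept and to reject. A \emph{ballot rule} assigns to each family $(A_j,B_j)_{j\in J}$ of at most $n$ ballots a monotonic $H:X\to[0,1]$ such that
\[
H=0\ \text{ outside }\ \bigcup_jA_j,\qquad H=1\ \text{ on }\ \bigcup_jA_j\setminus\bigcup_jB_j.
\]
Suppose one ballot is added to a family of fewer than $n$ ballots, turning $H$ into $H'$. The rule has \emph{spillover} at most $\Lambda$ if we always have
\[
\sum_j|H'(x_j)-H(x_j)|\le\Lambda
\]
for every choice of at most one point $x_j\in A_j\cup B_j$ from each of the old ballots.

A ballot rule induces a method. For $\theta\in[0,1)$, give reviewer $i$ the ballot
\begin{align*}
A_i^\theta&=\{z\in X: z\ge x_{ia}\text{ for some $a$ with }y_{ia}>\theta\},\\
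B_i^\theta&=\{z\in X: z\le x_{ia}\text{ for some $a$ with }y_{ia}\le\theta\}.
\end{align*}
These sets are disjoint because her reviews do not conflict. Let $H^\theta$ be the output of the rule on these ballots, which is piecewise constant in $\theta$, and set $\hat h=\int_0^1H^\theta\,d\theta$.

\begin{lemma}\label{lem:levels}
The induced method is faithful. If the rule has spillover at most $\Lambda$, the method has influence at most $(2\Lambda+1)/n$.
\end{lemma}

\begin{proof}
Clearly $\hat h$ is monotonic. Let $(x,y)$ be an uncontested review by reviewer $i$. For $\theta<y$, the point $x$ lies in $A_i^\theta$ and in no $B_j^\theta$, so $H^\theta(x)=1$. For $\theta\ge y$, it lies in no $A_j^\theta$, so $H^\theta(x)=0$. Hence $\hat h(x)=y$.

For each $\theta$, a misreport by $i$ removes one ballot and adds another. Since $x_{ja}\in A_j^\theta\cup B_j^\theta$, the sum $\sum_{j\ne i}H^\theta(x_{ja})$ changes by at most $2\Lambda$. Her own term changes by at most $1$. Integrate over $\theta$ and divide by $n$.
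\end{proof}

Let $\ell(x)$ be the number of sets $A_j$ containing $x$, and $r(x)$ the number of sets $B_j$ containing $x$. Then $\ell$ is nondecreasing and $r$ is nonincreasing. Consequently
\[
H_1=\frac{\ell}{\ell+r}\qquad\text{and}\qquad H_2=\frac{\ell^2}{\ell^2+r^2},
\]
both taken to be $0$ where $\ell=0$, are ballot rules.

We will use Dilworth's theorem \cite{Dil}: a partially ordered set of finite width $w$, whether finite or not, can be partitioned into $w$ chains. When $w<\infty$ we fix such a partition of $X$. The letter $C$ ranges over its chains, and $C(x)$ is the chain containing $x$.

\begin{proposition}\label{prop:count}
The method induced by $H_1$ has influence at most $\frac12+\frac1{2n}$. If $w<\infty$, the method induced by $H_2$ has influence at most $(24w+1)/n$.
\end{proposition}

\begin{proof}
For $H_1$, fix $\theta$, a reviewer $i$ and a point $x_{ja}$ with $j\ne i$. Compute $\ell$ and $r$ at that point without reviewer $i$, so that $\ell+r\ge1$. Whatever she reports, the output lies between $\ell/(\ell+r+1)$ and $(\ell+1)/(\ell+r+1)$. This interval has length at most $1/2$. Hence $ns_a$ changes by at most $(n-1)/2+1$.

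For $H_2$, we show that the spillover is at most $12w$. Compute $\ell$ and $r$ from the old ballots. At each point, the new ballot raises at most one of them, by one. Where $\ell+r\ge1$, raising $\ell$ changes $H_2$ by
\[
\frac{r^2(2\ell+1)}{(\ell^2+r^2)((\ell+1)^2+r^2)}\ \le\ \frac{2\min\{\ell,r\}+1}{\max\{\ell,r\}^2}.
\]
Indeed, the left side is at most $(2\ell+1)/r^2$ if $\ell\le r$, and at most $2r/\ell^2$ if $\ell>r$. By symmetry the same bound holds when $r$ is raised.

Fix a chain $C$, and let $k$ be the maximum of $\min\{\ell,r\}$ on $C$. Every point of $C$ is comparable to a maximizer, so $\max\{\ell,r\}\ge k$ throughout $C$. List the chosen points with $x_j\in A_j\cap C$ in nondecreasing order. At the $t$-th of them, $\ell\ge t$. Their total contribution is therefore at most
\[
(2k+1)\sum_{t\ge1}\frac1{\max\{k,t\}^2}\le6,
\]
since the series is at most $2/k$ for $k\ge1$ and equals $\pi^2/6$ for $k=0$. The points with $x_j\in B_j\cap C$ also contribute at most $6$. Sum over the chains and apply Lemma~\ref{lem:levels}.
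\end{proof}

\subsection{Weighting reviewers}
\label{sec:width}

We now improve $w$ to $\sqrt w$, at the cost of a logarithm.

\begin{thm}\label{thm:upper}
If $w<\infty$, there is a faithful method with influence at most
\[
\frac{60\,\lceil\log_23n\rceil\sqrt w+1}{n},
\]
whatever the number of papers.
\end{thm}

\paragraph{\underline{Balanced weights}.}
We treat the two sides of the ballots separately. Let $(A_j)_{j\in J}$ be a finite family of nonempty upward closed sets, with weights $v\in(0,\infty)^J$. Define the \emph{load} and the \emph{support} at $x$ by
\[
V(x)=\sum_{j:\,x\in A_j}v_j,\qquad \varphi(x)=1-(1+V(x))^{-1/2}.
\]
Both are monotonic on all of $X$. On each chain $C$, the traces $A_j\cap C$ are nested. If $A_j$ meets $C$, put
\[
P_{jC}=1+\sum_{i:\,A_i\cap C\supsetneq A_j\cap C}v_i,\qquad
Q_{jC}=1+\sum_{i:\,A_i\cap C\supseteq A_j\cap C}v_i,
\]
and
\begin{equation}\label{eq:e}
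e_{jC}=\frac{P_{jC}^{-1/2}-Q_{jC}^{-1/2}}{Q_{jC}-P_{jC}}
=\frac1{\sqrt{P_{jC}Q_{jC}}\,\bigl(\sqrt{P_{jC}}+\sqrt{Q_{jC}}\bigr)}.
\end{equation}
Otherwise put $e_{jC}=0$. The last expression in \eqref{eq:e} is decreasing in $P_{jC}$ and $Q_{jC}$, and is homogeneous of degree $-3/2$. The \emph{exposure} of $j$ is $e_j=\sum_Ce_{jC}\in(0,w]$. It is large when $A_j$ reaches lightly loaded points in many chains.

All indices with the same nonempty trace on $C$ have the same $P$ and $Q$, and their weights add up to $Q-P$. Their terms $v_je_{jC}$ thus add up to $P^{-1/2}-Q^{-1/2}$. Telescoping over the traces, from the largest down, we obtain
\begin{align}
\sum_{j:\,x\in A_j}v_je_{jC}&=\varphi(x)\qquad\text{for }x\in C,\label{eq:tel}\\
\sum_{j\in J}v_je_{jC}&=1-\Bigl(1+\sum_{j:\,A_j\cap C\ne\emptyset}v_j\Bigr)^{-1/2}\le1.\label{eq:tot}
\end{align}

Given a \emph{budget} $\gamma>0$, call the weights \emph{balanced} if
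\begin{equation}\label{eq:bal}
v_j^2\,e_j=\gamma^2\qquad\text{for all }j\in J.
\end{equation}

\begin{lemma}\label{lem:exist}
For every budget there is a unique vector of balanced weights. It is the limit of the iterates of the order-preserving map $F(v)_j=\gamma\,e_j(v)^{-1/2}$, from any starting point.
\end{lemma}

\begin{proof}
By \eqref{eq:e}, $F$ is order-preserving. Multiplying $v$ by $\lambda\ge1$ multiplies each $P_{jC}$ and $Q_{jC}$ by at most $\lambda$, so $F(\lambda v)\le\lambda^{3/4}F(v)$. Hence $F$ is a contraction with constant $3/4$ in the complete metric $\max_j|\log v_j-\log u_j|$ on $(0,\infty)^J$. Its fixed points are the solutions of \eqref{eq:bal}.
\end{proof}

The next lemma bounds the entire effect of a new set, including the reaction of all the other weights.

\begin{lemma}\label{lem:stable}
Add a nonempty upward closed set $A_0$ to the family. Let $\varphi$ and $\varphi'$ be the supports before and after, each computed from its own balanced weights with budget $\gamma$. Then $\delta_C=\max_{x\in C}|\varphi'(x)-\varphi(x)|$ satisfies
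\[
\sum_C\delta_C^2\le\gamma^2.
\]
\end{lemma}

\begin{proof}
Primes refer to the enlarged family, indexed by $J\cup\{0\}$. We first show that the old weights can only grow. Let $u$ be the restriction of $v'$ to $J$. The presence of $A_0$ can only increase $P_{jC}$ and $Q_{jC}$, so $u\ge F(u)$. Iterating $F$ and using Lemma~\ref{lem:exist} gives $u\ge v$. Consequently
\[
v'_j\ge v_j\quad\text{and}\quad e'_{jC}\le e_{jC}\quad\text{for }j\in J,\qquad\text{and}\qquad\varphi'\ge\varphi.
\]

Next we bound each $\delta_C$. Let $\rho>1$ be the largest of the number $1+v'_0$ and the ratios $v'_j/v_j$, $j\in J$. Then
\[
P'_{jC}\le1+v'_0+\rho(P_{jC}-1)\le\rho P_{jC}.
\]
In the same way, $Q'_{jC}\le\rho Q_{jC}$ and $1+V'\le\rho(1+V)$. It follows that $e'_j\ge\rho^{-3/2}e_j$, and \eqref{eq:bal} gives $v'_j/v_j\le\rho^{3/4}<\rho$ for all $j\in J$. Therefore $\rho=1+v'_0$, and
\begin{equation}\label{eq:sup}
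\delta_C\le1-\rho^{-1/2}\le v'_0/2.
\end{equation}

Finally we bound the sum of the $\delta_C$. The middle expression in \eqref{eq:tot} does not decrease when we pass to the enlarged family. Summing over the chains and using $v_je_j=\gamma^2/v_j$, we get
\begin{equation}\label{eq:cons}
\sum_{j\in J}\Bigl(\frac{\gamma^2}{v_j}-\frac{\gamma^2}{v'_j}\Bigr)\le\frac{\gamma^2}{v'_0}.
\end{equation}
By \eqref{eq:tel} and $e'_{jC}\le e_{jC}$,
\[
\delta_C\le v'_0e'_{0C}+\sum_{j\in J}(v'_j-v_j)\,e'_{jC}.
\]
Sum this over $C$. Since $e'_j=\gamma^2/(v'_j)^2\le\gamma^2/(v_jv'_j)$, inequality \eqref{eq:cons} yields
\begin{equation}\label{eq:sum}
\sum_C\delta_C\le\frac{\gamma^2}{v'_0}+\sum_{j\in J}\Bigl(\frac{\gamma^2}{v_j}-\frac{\gamma^2}{v'_j}\Bigr)\le\frac{2\gamma^2}{v'_0}.
\end{equation}
Multiplying \eqref{eq:sup} and \eqref{eq:sum} proves the lemma.
\end{proof}

We also need to know that few reviewers can be affected at lightly loaded points. This is where $\sqrt w$ appears.

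\begin{lemma}\label{lem:light}
Let the weights be balanced with budget $\gamma$. Let $I\subseteq J$, and for $j\in I$ let $x_j\in A_j$ satisfy $V(x_j)\le3$. Then, for any nonnegative numbers $g_C$,
\[
\sum_{j\in I}g_{C(x_j)}\le\frac{\sqrt{3w}}{\gamma}\Bigl(\sum_Cg_C^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:bal} and \eqref{eq:tot}, $\sum_j1/v_j=\gamma^{-2}\sum_jv_je_j\le w/\gamma^2$. Consider the indices $j\in I$ with $x_j$ in a given chain. The highest of their points lies in all of their sets $A_j$, so their weights add up to at most $3$. By the Cauchy--Schwarz inequality,
\[
\Bigl(\sum_{j\in I}g_{C(x_j)}\Bigr)^2\le\sum_{j\in I}\frac1{v_j}\cdot\sum_{j\in I}v_j\,g_{C(x_j)}^2\le\frac{w}{\gamma^2}\cdot3\sum_Cg_C^2.\qedhere
\]
\end{proof}

By reversing the order of $X$, the construction and the three lemmas apply to downward closed sets as well. Loads and supports are then nonincreasing.

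\paragraph{\underline{A race between the two sides}.}
A small budget is stable, but nearly ignores a lone reviewer, which {\sc Fidelity} forbids. We therefore try increasing budgets, and stop at each point once one side has enough support there.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $K=\lceil\log_23n\rceil$ and $\gamma_t=2^t\sqrt w/n$ for $t=0,\dots,K$. Given a family of ballots, let $V_t^+$ and $\varphi_t^+$ be the load and support of the nonempty sets $A_j$, under balanced weights with budget $\gamma_t$. Define $V_t^-$ and $\varphi_t^-$ likewise from the nonempty sets $B_j$. An empty family has load and support zero. Put
\[
p_t^\pm(x)=\min\{1,\,2\varphi_t^\pm(x)\},
\]
so that $p_t^\pm(x)=1$ exactly when $V_t^\pm(x)\ge3$.

Toss independent coins with probabilities of heads
\[
p_0^+(x),\ p_0^-(x),\ p_1^+(x),\ p_1^-(x),\ \dots,\ p_K^+(x),\ p_K^-(x),
\]
in this order, stopping at the first head. We call the two coins with index $t$ \emph{round} $t$. Let $H(x)$ be the probability that a head occurs and that it is on a coin marked $+$. The coins only serve to describe this number; the method is deterministic.

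We check that $H$ is a ballot rule. The probability is nondecreasing in each $p_t^+$ and nonincreasing in each $p_t^-$, so $H$ is monotonic. Outside $\bigcup_jA_j$ all $p_t^+$ vanish, so $H=0$. Outside $\bigcup_jB_j$ all $p_t^-$ vanish. In the last round every weight is at least $\gamma_K/\sqrt w\ge3$, so $p_K^+=1$ on $\bigcup_jA_j$. Hence $H=1$ on $\bigcup_jA_j\setminus\bigcup_jB_j$.

To bound the spillover, add a ballot. Let $\delta^\pm_{t,C}$ be the largest change of $\varphi_t^\pm$ on $C$, which is zero if the corresponding side of the new ballot is empty. Put $g_{t,C}=2(\delta^+_{t,C}+\delta^-_{t,C})$. At a point of $C$, the two probabilities of round $t$ change by at most $g_{t,C}$ in total. By Lemma~\ref{lem:stable},
\begin{equation}\label{eq:g}
\Bigl(\sum_Cg_{t,C}^2\Bigr)^{1/2}\le4\gamma_t.
\end{equation}

Couple the old and the new coins by using the same uniform random numbers. The outcomes can differ only if some coin that is reached in the old experiment falls differently in the new one. The old experiment at $x$ can reach round $t\ge1$ only if both old loads $V_{t-1}^\pm(x)$ are less than $3$. Therefore
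\[
|H'(x)-H(x)|\le g_{0,C(x)}+\sum_{t=1}^Kg_{t,C(x)}\,\mathbf 1\bigl[V^+_{t-1}(x)<3\text{ and }V^-_{t-1}(x)<3\bigr].
\]

Now sum over the chosen points $x_j\in A_j\cup B_j$. By \eqref{eq:g}, round $0$ contributes at most $4n\gamma_0=4\sqrt w$. For $t\ge1$, apply Lemma~\ref{lem:light} to the old family with budget $\gamma_{t-1}$. The points with $x_j\in A_j$ contribute at most
\[
\frac{\sqrt{3w}}{\gamma_{t-1}}\cdot4\gamma_t=8\sqrt{3w}
\]
to round $t$, and so do the points with $x_j\in B_j$. As $K\ge3$, the spillover is at most $4\sqrt w+16K\sqrt{3w}\le30K\sqrt w$. Lemma~\ref{lem:levels} completes the proof.
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\kappa<4$, the general lower bound follows from Proposition~\ref{prop:base}. Otherwise apply Theorem~\ref{thm:lower} with $k=\lfloor\kappa/2\rfloor\ge2$, noting that $\kappa<2k+2\le6(k-1)$.

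If $\kappa=n$, the bound $M(n,m,X)\le3\kappa/n$ is trivial. If $\kappa=m$, it follows from Propositions~\ref{prop:erm} and~\ref{prop:ls}. This proves (b). In the remaining case $\kappa=\sqrt w$, and the general upper bound follows from Theorem~\ref{thm:upper}.

Part (a) follows from Propositions~\ref{prop:base} and~\ref{prop:count} with $w=1$. Part (c) follows from Theorem~\ref{thm:lower} with $k=n$ and from Proposition~\ref{prop:count}.
\end{proof}

\section{The Weak Fidelity setting}
\label{sec:weak}

A lower bound needs some link between the learned mapping and the reviews. To see this, fit a monotonic mapping $h_i$ exactly to the reviews of each reviewer $i$, as in Section~\ref{sec:framework}, and take $\bar h=\frac1n\sum_ih_i$. Fitting reviewers separately is an option mentioned in \cite{NSP}. The solution
\[
c_a=\frac1{n^2}\sum_{i,j}h_i(x_{ja})
\]
satisfies {\sc Consensus with score vectors}, and one reviewer changes it by at most $2/n$. But this method can alter recommendations even when all reviewers use the same mapping, so that there is no bias to correct. {\sc Weak Fidelity} rules out exactly this behavior. It already suffices to separate one criterion from several.

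\begin{thm}\label{thm:weak}
If $n\ge3$, $m\ge4n$ and $w\ge n^2$, every weakly faithful method has manipulability at least $\frac1{9\sqrt n}$. Conversely, on every scale there is a weakly faithful method that satisfies {\sc Consensus with score vectors} and has influence at most $\frac3{\sqrt n}$.
\end{thm}

\begin{proof}
We begin with the lower bound. Let $\mu$ be the manipulability. Use the antichain of Section~\ref{sec:lower} for all $n$ reviewers, and $4n$ papers $a_j^\pm,b_j^\pm$.

A \emph{configuration} consists of a set $S$ of reviewers and a point $f_{ij}\in\{z_{ij},z_{ji}\}$ for each ordered pair $i\ne j$, such that $f_{ij}\ne f_{ji}$ exactly when $i,j\in S$. Let $\tilde f_{ij}$ be the other point of $\{z_{ij},z_{ji}\}$. A configuration defines a data set. For $i\ne j$, reviewer $i$ gives $a_j^+$ the review $(f_{ij},1)$ and gives $a_j^-$ the review $(\tilde f_{ij},0)$. If $i\in S$, she gives the same two reviews to $b_j^+$ and $b_j^-$, respectively. All remaining reviews are $(o_0,0)$. Conflicts thus occur only between members of $S$.

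Put $\Delta_{ij}=\hat h(f_{ij})-\hat h(\tilde f_{ij})$, and
\[
\alpha_j=s_{a_j^+}-s_{a_j^-}=\frac1n\sum_{i\ne j}\Delta_{ij},\qquad
\beta_j=s_{b_j^+}-s_{b_j^-}=\frac1n\sum_{i\in S\setminus\{j\}}\Delta_{ij}.
\]
We have $\Delta_{ij}=-\Delta_{ji}$ if $i,j\in S$, and $\Delta_{ij}=\Delta_{ji}$ otherwise. Hence
\begin{equation}\label{eq:ab}
\sum_{j\in S}\beta_j=0,\qquad\sum_{j\notin S}\beta_j=\sum_{i\in S}\alpha_i.
\end{equation}

To \emph{switch} reviewer $j$, change her membership in $S$ and replace $f_{ji}$ by $\tilde f_{ji}$ for all $i\in S\setminus\{j\}$. This is an involution on configurations, and it changes only her reviews. Her recommendations for all the papers $a_i^\pm$, and for $b_j^\pm$, are unchanged and lie in $\{0,1\}$. By Observation~\ref{obs}, the switch changes $\beta_j$ and each $\alpha_i$ by at most $2\mu$.

Let $k=\lceil\sqrt n\rceil<n$. If $S=\emptyset$, {\sc Weak Fidelity} gives $\alpha_i=1-1/n$. A configuration with $|S|=k$ is $k$ switches away from such a configuration, so it has $\alpha_i\ge1-1/n-2k\mu$ for all $i$.

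Consider all pairs consisting of a configuration with $|S|=k$ and a reviewer $j\notin S$. By \eqref{eq:ab}, the average of $\beta_j$ over these pairs is at least $\frac k{n-k}(1-1/n-2k\mu)$. Switching $j$ maps them bijectively onto the pairs with $|S|=k+1$ and $j\in S$. Over those, the average of $\beta_j$ is $0$, again by \eqref{eq:ab}. Therefore
\[
2\mu\ge\frac k{n-k}\Bigl(1-\frac1n-2k\mu\Bigr),\qquad\text{that is,}\qquad
\mu\ge\frac{k\,(1-1/n)}{2(n+k^2-k)}.
\]
Since $k\ge\sqrt n$, $k^2-k\le2n$ and $1-1/n\ge2/3$, we get $\mu\ge1/(9\sqrt n)$.

For the upper bound, let $\tau\le n-1$ be the least number of reviewers whose removal leaves no conflicts. Fix such a set of reviewers, and let $g$ be a monotonic mapping that fits all remaining reviews exactly. Define
\[
\hat h=(1-\lambda)g+\lambda\bar h,\qquad\lambda=\min\{1,\tau/\sqrt n\}.
\]
Without conflicts $\lambda=0$, so the method is weakly faithful. A review shared by all reviewers is fitted by both $g$ and $\bar h$, which gives consensus.

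Let $\bar y_a=\frac1n\sum_iy_{ia}$. Since $g$ fits all but at most $\tau$ reviews of $a$,
\[
\bigl|s_a-(1-\lambda)\bar y_a-\lambda c_a\bigr|\le(1-\lambda)\frac\tau n=\frac{\lambda(1-\lambda)}{\sqrt n}\le\frac1{4\sqrt n}.
\]
A misreport changes $\tau$ by at most $1$, and hence $\lambda$ by at most $1/\sqrt n$. It changes each of $\bar y_a,c_a\in[0,1]$ by at most $2/n$. So $s_a$ changes by at most $\frac2{4\sqrt n}+\frac1{\sqrt n}+\frac2n\le\frac3{\sqrt n}$.
\end{proof}

With one criterion, the optimum under {\sc Weak Fidelity} is still $\Theta(1/n)$, by Propositions~\ref{prop:base} and~\ref{prop:count}.

\section{Conclusions}

The instability found by Barcel\'o et al.\ has two sources. One is the pooling of all reviews into a single loss, which lets a reviewer be heard many times at the same score vector. It can be removed: with one criterion, a faithful method reduces her influence to the order $1/n$ that she has in a plain average. The other is the existence of incomparable score vectors. No faithful method removes it, and its size is essentially the square root of the width of the scale. On wide scales, the $L(2,2)$ method is already optimal up to a constant factor. A committee that wants substantially better worst-case guarantees must use fewer criteria or coarser grades, give each reviewer far fewer papers than each paper has reviewers, or be willing to alter reviews that nobody contradicts.

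Our bounds are worst-case, and their constants are not optimized. They measure the gain on one targeted paper, and not the Euclidean distance over all papers that appears in the strategy-proofness axiom of \cite{NSP}. The bounds obtained from Lemma~\ref{lem:levels} do not need every reviewer to read every paper. The same proof works for any assignment, with the denominator $n$ replaced by the number of reviewers of the paper in question.

Some questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:upper} is necessary, or whether Theorem~\ref{thm:any} holds with polynomially many papers. It would also be useful to know how the rates change when reviewers' mappings must be Lipschitz, since our lower bounds use mappings that vary sharply along an antichain.

\end{document}
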